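# PAC Learning of Arbiter PUFs in One Pass with Chosen Challenges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganji, Tajik and Seifert proved that a noise-free arbiter PUF with $n$ stages, whose accumulated delays are integers in $[0,M]$, can be PAC learned as a Deterministic Finite Automaton (DFA). Their proof invokes Angluin's algorithm, which uses both random and chosen challenges. We give a short, self-contained proof with the same access to the PUF. The learner draws one sample and builds one automaton, layer by layer, without ever revising it. The pigeonhole principle shows that the automaton is small, a chain of equalities shows that it fits the sample, and a union bound finishes the proof. The result holds for every distribution of challenges and meets the original bounds on oracle calls and running time, even when all chosen challenges are counted. The automaton has $O(nM)$ states instead of $O(nM^2)$.

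**Keywords:** Arbiter PUF, Deterministic Finite Automata, Membership Queries, Occam's Razor, PAC Learning

## 1 Introduction

An arbiter Physically Unclonable Function (PUF) lets two signals race through a chain of switches. The challenge sets the switches, and the response names the winner [6]. Experiments show that responses can be predicted from a moderate number of Challenge-Response Pairs (CRPs) [12].

Ganji, Tajik and Seifert [4] supplied a guarantee in the Probably Approximately Correct (PAC) model. They treat the accumulated delays of an $n$-stage PUF as integers in $[0,M]$ and represent the PUF by a DFA with $N=O(nM^2)$ states. Their Theorem 1 states that error at most $\varepsilon/2$ is reached with probability at least $1-\delta/2$ after

$$O\Big(N+\frac{N\log(1/\delta)+N^2}{\varepsilon}\Big)\tag{1}$$

oracle calls. They evaluate this bound at $N=n(M+1)^2$, and their time bound is $N$ times (1).

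For the learning itself, [4] refers to Angluin [1]. A complete proof along those lines maintains an observation table, repairs it after each counterexample, shows that each repair makes progress, and simulates equivalence queries by a sequence of statistical tests. The related algorithms in [7, 9] also rely on equivalence queries.

A second route, indicated in [4, Section 5] and followed for XOR arbiter PUFs in [5], changes variables so that the PUF becomes a linear threshold function. One can then appeal to linear programming and Vapnik–Chervonenkis theory [3]. Alternatively, one bounds the norm of the weights, proves that the Perceptron converges [10], and converts its mistake bound into a PAC guarantee. This is the shortest earlier argument we know. It has the advantage of needing no chosen challenges. However, a further step is required to obtain a DFA, and the direct translation does not keep the bound of $O(nM^2)$ states.

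Our proof needs no counterexamples, change of variables, convergence argument or sequential testing. The contributions are the following.

**A one-pass learner with an elementary analysis.** Using random and chosen challenges, as the algorithm of [4] does, we build a small DFA that fits the sample by construction. The whole proof is in Sections 3 and 4 and uses no outside result.

**The original bounds, with a smaller automaton.** The output has at most $n(2M+1)+2$ states. The number of calls of both kinds is $O\big((n^2M^2\log(M+1)+nM\log(1/\delta))/\varepsilon\big)$, which is within (1).

**No discretization step.** Delays may be real. We need only that delay differences are at most $M\gamma$ in absolute value, and that those producing response 1 exceed those producing response 0 by at least $\gamma$.

The ingredients have known sources. The closest algorithm is that of Gopalan, Klivans and Meka [8], who learn functions of halfspaces by building a branching program, layer by layer, from representative prefixes. They allow arbitrary weights but require a product distribution. Comparing prefixes by their rows of responses is taken from Angluin [1]. The hybrid strings in Lemma 2 are those with which Rivest and Schapire [11] analyze a counterexample. The final count is the Occam argument of Blumer et al. [2]. Our simplification lies in comparing prefixes, at every layer, on the suffixes of *one and the same sample*. The hybrid strings then show that the sample contains no counterexample, so nothing has to be repaired.

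## 2 Notation and preliminaries

### 2.1 Arbiter PUFs

A challenge is a string $c=c[1]\cdots c[n]\in\{0,1\}^n$, and $f(c)\in\{0,1\}$ is its response. We write $\lambda$ for the empty string and $c_{>i}$ for the suffix $c[i+1]\cdots c[n]$.

For a string $p$ of length $i\le n$, let $\Delta(p)$ be the arrival time at the upper output of stage $i$ minus that at the lower output, when the first $i$ switches are set by $p$. A stage keeps or swaps the two signals and delays each of them. Thus $\Delta(\lambda)=0$ and

$$\Delta(pb)=(-1)^b\Delta(p)+d_{|p|+1,b}\qquad(b\in\{0,1\}),\tag{2}$$

with unknown real constants $d_{i,b}$. This is the usual additive delay model [6]. We assume that, for some $\gamma>0$ and a known integer $M\ge1$,

- **(A)** $|\Delta(p)|\le M\gamma$ for every $p$ of length at most $n$;
- **(B)** $\Delta(c)-\Delta(c')\ge\gamma$ whenever $f(c)=1$ and $f(c')=0$.

The model of [4] satisfies both conditions with $\gamma=1$. Its arrival times lie in $[0,M]$, which gives (A). Its response compares the integer $\Delta(c)$ with a fixed threshold, which gives (B). Throughout,

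$$W:=2M+1,\qquad N:=n(M+1)^2.$$

### 2.2 Layered DFAs

A *layered DFA* has disjoint sets of states $Q_0,\dots,Q_n$ and a rejecting sink. The layer $Q_0$ contains only the initial state. The transition function $\tau$ leads from $Q_{i-1}$ to $Q_i$, and from $Q_n$ to the sink. All accepting states lie in $Q_n$. The *width* is $\max_i|Q_i|$. We identify such a DFA with the function $h:\{0,1\}^n\to\{0,1\}$ that it computes.

### 2.3 The PAC Model and the Oracle

Let $D$ be an arbitrary unknown distribution on challenges, and put $\mathrm{error}(h)=\Pr_{c\sim D}[h(c)\ne f(c)]$. An *oracle call* either draws an independent CRP according to $D$ or returns $f(c)$ for a challenge $c$ chosen by the learner.

This is the access used in the proof in [4]. Its oracle returns the label of a given input (Sections 2.4 and 4 there), and Angluin's update procedure needs such membership queries. The general definition in Section 2.3 of [4] mentions only random examples. We cover that reading separately in Section 5, by the known Perceptron method.

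## 3 Representing a Sample by a DFA

### 3.1 Building the DFA

Fix any challenges $c_1,\dots,c_m$ with $m\ge 1$. The *row* of a string $p$ of length $i\le n$ lists the responses obtained when $p$ overwrites the first $i$ bits of each of them:

$$\mathrm{row}(p):=\big(f(p\,(c_1)_{>i}),\ \dots,\ f(p\,(c_m)_{>i})\big).$$

A row costs $m$ oracle calls. The construction in Table 1 extends prefixes by one bit at a time and keeps one prefix for each row.

> **Input:** $c_1,\dots,c_m$ and oracle access to $f$. **Output:** a layered DFA $h$.
>
> 1. Set $Q_0:=\{\lambda\}$.
> 2. For $i=1,\dots,n$:
>    - Compute $\mathrm{row}(pb)$ for all $p\in Q_{i-1}$ and $b\in\{0,1\}$.
>    - For each row that occurs, put one of the strings $pb$ with that row into $Q_i$.
>    - Let $\tau(p,b)$ be the member of $Q_i$ with the same row as $pb$.
> 3. Make $q\in Q_n$ accepting if and only if $f(q)=1$. This value is already known from $\mathrm{row}(q)$.

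Table 1: The one-pass construction.

### 3.2 Width and Consistency

**Lemma 1.** *The width of $h$ is at most $W$.*

*Proof.* Distinct $p,q\in Q_i$ have distinct rows, so $f(ps)\ne f(qs)$ for some suffix $s$. By (2), appending the same bit to $p$ and $q$ changes at most the sign of $\Delta(p)-\Delta(q)$. Hence, by (B),

$$|\Delta(p)-\Delta(q)|=|\Delta(ps)-\Delta(qs)|\ge\gamma.$$

By (A), the numbers $\Delta(p)$ with $p\in Q_i$ lie in $[-M\gamma,M\gamma]$. This interval holds at most $2M+1$ points at mutual distance at least $\gamma$. ∎

**Lemma 2.** *For every $c\in\{c_1,\dots,c_m\}$ we have $h(c)=f(c)$.*

*Proof.* Let $\lambda=q_0,q_1,\dots,q_n$ be the states that $h$ visits on input $c$. The strings $q_{i-1}c[i]$ and $q_i$ have the same row. In the entry belonging to $c$, this says $f(q_{i-1}c_{>i-1})=f(q_ic_{>i})$. Therefore

$$f(c)=f(q_0c_{>0})=f(q_1c_{>1})=\dots=f(q_n)=h(c).\qquad∎$$

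## 4 PAC-learning of Arbiter PUFs

Given $n,M,\varepsilon,\delta$, the learner $\mathcal L$ draws

$$m:=\Big\lceil\frac2\varepsilon\Big(3nW\ln W+\ln\frac2\delta\Big)\Big\rceil$$

challenges from $D$ and returns the DFA of Table 1.

**Theorem 1.** *Let $f$ be an $n$-stage arbiter PUF satisfying (A) and (B), let $D$ be any distribution, and let $0<\varepsilon,\delta<1$. Then $\mathcal L$ returns a DFA $h$ with at most $n(2M+1)+2$ states, and $\mathrm{error}(h)\le\varepsilon/2$ with probability at least $1-\delta/2$. The total number of oracle calls, random and chosen, is*

$$O\Big(\frac{n^2M^2\log(M+1)+nM\log(1/\delta)}{\varepsilon}\Big)\subseteq O\Big(\frac{N^2+N\log(1/\delta)}{\varepsilon}\Big),$$

*and the running time is $O\big((N^3+N^2\log(1/\delta))/\varepsilon\big)$.*

*Proof.* By Lemma 1, $h$ has at most $nW+2$ states, and at most $2nW$ rows are computed. So $\mathcal L$ makes at most $(2nW+1)m$ calls, which gives the stated bound.

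Let $\mathfrak H$ be the set of functions computed by layered DFAs of width at most $W$. It does not depend on the sample. Once the states of each layer are numbered, such a DFA is described by at most $2nW$ transitions, each with at most $W$ possible targets, and by a subset of the last layer. Thus $|\mathfrak H|\le W^{2nW}2^W\le W^{3nW}$.

A fixed function with error above $\varepsilon/2$ agrees with $f$ on the whole sample with probability at most $(1-\varepsilon/2)^m$. The probability that some such function in $\mathfrak H$ does so is therefore at most

$$W^{3nW}e^{-\varepsilon m/2}\le\delta/2.$$

By Lemmas 1 and 2, $h$ lies in $\mathfrak H$ and agrees with $f$ on the sample. Outside this event, then, $\mathrm{error}(h)\le\varepsilon/2$.

Finally, writing the queries for one row takes time $O(nm)$, and comparing it with the rows already kept in its layer takes time $O(Wm)$. The total is $O\big((n+W)\cdot nWm\big)$, and $n+W=O(N)$. ∎

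This proves Theorem 1 of [4] together with its time bound.

## 5 Practical Considerations

Nothing in this section is needed for Theorem 1.

**Size and assumptions.** For the values $n=128$ and $M=46$ used in [4], our DFA has at most 11,906 states, compared with 282,752 there. Like the theorem in [4], ours concerns noise-free responses and takes the delay range as given. For real delays, (B) holds if no challenge is metastable, that is, if $|\Delta(c)|$ always exceeds the arbiter's precision $\gamma$. Metastable challenges are also set aside in [4].

**XOR arbiter PUFs.** Suppose that $k$ chains, each satisfying (A) and (B), receive the same challenge, and that their responses are combined by any Boolean function. Two prefixes of equal length with the same vector $(\lfloor\Delta_1/\gamma\rfloor,\dots,\lfloor\Delta_k/\gamma\rfloor)\in\{-M,\dots,M\}^k$ differ by less than $\gamma$ in every chain. As in Lemma 1, they have the same row, so the width is at most $W^k$. Lemma 2 holds for every $f$. With $W^k$ in place of $W$, the same proof gives polynomial-time learning for constant $k$, as sketched for XOR in [4].

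**Random examples only.** If the attacker cannot choose challenges, the bound (1) still holds, with a larger DFA. The method is the known one from [4, 5], based on Novikoff's argument [10] and Angluin's testing procedure [1]. We write it out to verify the bounds under (A) and (B).

**Proposition 1.** *Under the hypotheses of Theorem 1, $O((N/\varepsilon)\log(N/\delta))$ random CRPs suffice to find a DFA with $O(n^3M^2)$ states whose error is at most $\varepsilon/2$ with probability at least $1-\delta/2$. The number of arithmetic operations is within the time bound of Theorem 1.*

*Proof. Change of variables.* Put $x_i(c)=(-1)^{c[i]+\dots+c[n]}$ for $i\le n$, and $x_{n+1}(c)=1$. Write $d_{i,b}=a_i+(-1)^ba_i'$. Unrolling (2) gives

$$\Delta(c)=\sum_{i=1}^n\big(a_ix_{i+1}(c)+a_i'x_i(c)\big).$$

*Norm of the weights.* Put $y(c)=2f(c)-1$. Let $\theta=\min\{\Delta(c):f(c)=1\}-\gamma/2$, or $\theta=(M+\frac12)\gamma$ if $f\equiv0$. There is a vector $w$ with $w\cdot x(c)=2(\Delta(c)-\theta)/\gamma$ for all $c$. By (A) and (B),

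$$1\le y(c)\,w\cdot x(c)\le4M+1.$$

The map $c\mapsto x(c)$ is a bijection onto $\{\pm1\}^n\times\{1\}$, so the average of $(w\cdot x(c))^2$ over all $c$ is $\|w\|^2$. Hence $\|w\|\le4M+1$.

*Convergence.* Start with $v=0$. On each fresh example, predict 1 if and only if $v\cdot x(c)>0$, and after a mistake add $y(c)x(c)$ to $v$. A mistake implies $y(c)\,v\cdot x(c)\le0$. After $t$ mistakes we therefore have $\|v\|^2\le t(n+1)$ and $w\cdot v\ge t$. By Cauchy–Schwarz, $t\le K:=(n+1)(4M+1)^2=O(N)$.

*Testing.* Stop after $r=\lceil(2/\varepsilon)\ln(2(K+1)/\delta)\rceil$ consecutive correct predictions. At most $K+1$ vectors are tried, using at most $(K+1)r$ examples and $O(n)$ operations per example. Conditioned on the past, a newly formed vector with error above $\varepsilon/2$ passes its test with probability at most $e^{-\varepsilon r/2}\le\delta/(2(K+1))$. The failure probability is thus at most $\delta/2$.

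*Translation to a DFA.* Put $z_0=0$ and $z_i=(-1)^{c[i]}(z_{i-1}+v_i)$. Then $v\cdot x(c)=z_n+v_{n+1}$, and each $z_i$ is an integer with $|z_i|\le nK$. The reachable pairs $(i,z_i)$ form a layered DFA for the hypothesis. Its size and construction time are $O(n^2K)=O(n^3M^2)$. ∎

## 6 Conclusion

With random and chosen challenges, the PAC learnability of arbiter PUFs satisfying (A) and (B) follows from two observations. Prefixes that can be told apart have well-separated delay differences, so few of them need to be kept. Merging prefixes that agree on the suffixes of a sample leaves the responses on that sample unchanged. Counting the resulting automata then yields the theorem of Ganji, Tajik and Seifert.
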